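# Limits of Screening for Functional Dynamic Targets: A Sharp Threshold and Lower Bounds in a Random-Table Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Yang and He screen for the causes of a curve-valued target by comparing fitted mean curves. We determine how far this step can be improved in a random-table model. The factors are binary, the $d$ direct causes are independent and balanced, each of their $N=2^d$ configurations receives an independent random curve, and the errors are Gaussian with known level $\sigma$. For a regular $r$-parameter family of curves, let $V$ be its volume divided by $(8\pi\sigma^2)^{r/2}$. Consider a balanced cause with correlation $\tau$ to the direct cause through which it acts. If $1\ll\log(1/\alpha)\ll V\le N^{1-\gamma}$ for a fixed $\gamma>0$, screening it at level $\alpha$ has the sharp sample-size threshold $2N\tau^{-2}\sqrt{\log(1/\alpha)/V}$. In the same regime, the likelihood ratio test of fitted curves needs at least order $N\tau^{-2}\log(1/\alpha)$ individuals. We also bound the cost of conditional tests, of adaptive sequences of low-order tests, and of unrestricted search. In an explicit example, polynomial gaps separate curve fitting from the best screening, and the best screening from the best method.

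**Keywords:** screening method; functional dynamic target; distance effect; sharp threshold; sample complexity

## 1. Introduction

Many studies record a curve for each individual and ask which of many discrete factors affect it. Growth curves and genetic markers are the standard example [2,3]. Zhao, Yang and He [1] represent such a target as a childless vertex of a causal graph. Their SSL and S-Local algorithms both begin with marginal screening, in the spirit of [4], based on a likelihood ratio test of fitted curves. Their guarantees assume that all tests are correct. Three questions about finite samples therefore remain.

Firstly, how many individuals does screening need? The authors of [1] observe that long causal paths weaken association, which they call the distance effect, and they leave the choice of significance level open. There is a substantial theory of testing against many weak alternatives [5,6]. For a known null on a finite alphabet, it includes optimal rates at small levels [7] and sharp constants [8]. Minimax rates for conditional independence are known for discrete and smooth classes [9,10]. These results do not give the threshold for a target whose law is an unknown mixture of noisy curves.

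Secondly, is it efficient to compare fitted curves? A group of individuals who agree on one factor is still a mixture over the other causes. Its mean curve may retain little of the information in the individual curves.

Finally, is it efficient to screen at all? Gao, Wang and Aragam [11] show that tests with at most one conditioning variable attain the minimax rate for several classes of strongly faithful poly-forests. For noiseless Boolean functions of $d$ out of $p$ variables, Beretta, Harms and Koch [12] show that feature selection at constant accuracy takes $\Theta\big(\sqrt{2^d\log\binom pd}+\log\binom pd\big)$ samples, using exhaustive search over colliding examples. Neither result describes how the cost of screening depends on the precision of the target.

In this paper, we answer these questions when the direct causes are independent and balanced and the table of curve parameters is random. The main contributions are as follows.

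- For regular curve families, and in the regime stated in the abstract, we find the screening threshold with its exact constant (Theorem 1).
- For small levels and large $d$, we show that the test of [1] obeys a lower bound that does not improve as the noise decreases (Theorem 2).
- We prove a lower bound for tests that condition on $k$ direct causes, valid for every curve family. It is tight for regular families with small noise and large $d$ (Theorem 3). For independent factors, it extends to adaptive procedures with a bounded total significance level (Theorem 4).
- For regular families, small noise, independent factors and known $d$ in a stated range, we find the order of the sample size needed to identify the direct causes by any method (Theorem 5).

## 2. Preliminary

We use the graphical terminology of [1]. The factors $X_1,\dots,X_p$ take values in $\{-1,1\}$ and follow a Bayesian network. A factor is *balanced* if its mean is zero. The target $\mathbf Y\in\mathbb R^q$ has no children. Its parents are its *direct causes*, and the factors with a directed path to it are its *causes*. We write $S$ for the set of direct causes, $d=|S|$, $\mathbf Z=(Z_1,\dots,Z_d)$ for their values, and $N=2^d$.

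The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or Hilbert), operator and Frobenius norms. Logarithms are natural. For a significance level $\alpha$, put $L=\log(1/\alpha)$.

## 3. The Random-Table Model of a Functional Dynamic Target

In [1], each configuration of the direct causes has its own curve parameter, and the simulations generate the mechanism at random. We study the following model of that kind.

**Definition 1.** *In the random-table model, $\mathbf Z$ is uniform on $\{-1,1\}^d$. A table $\Theta=(\Theta_z)$ is drawn once, independently of the factors, with independent entries of law $\Pi$. Given the table, $n$ individuals are sampled independently, with*
$$\mathbf Y=\mu(\Theta_{\mathbf Z})+\sigma\varepsilon,\qquad 0<\sigma\le1,$$
*where $\varepsilon\sim\mathcal N(0,I_q)$ is independent of everything else. The model is **regular** if $\Pi$ has a continuous positive density $\omega$ on $[0,1]^r$, and $\mu$ is continuously differentiable with $a|\theta-\theta'|\le|\mu(\theta)-\mu(\theta')|\le|\theta-\theta'|/a$ for some $a>0$.*

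All probabilities include the draw of the table. The table is unknown, while $\mu$, $\Pi$ and $\sigma$ are known. Errors with a known covariance, such as the random-walk errors of [1], reduce to this form by whitening. A smooth growth family is regular on a small box around any point where its Jacobian has rank $r$. Unless stated otherwise, positive constants $c,C,\sigma_0,d_0,\alpha_0$ depend only on $\mu$ and $\Pi$, and $\asymp$ means equality up to such constants.

Let $\varphi_\theta$ be the density of $\mathcal N(\mu(\theta),\sigma^2I_q)$, and put
$$\varphi^*=\sup_\theta\varphi_\theta,\qquad \bar f=\int\varphi_\theta\,d\Pi(\theta),\qquad M=\int\varphi^*(y)\,dy,\qquad M_k=\min(N,2^kM).$$
The number $M$ is Shtarkov's integral [13], a measure of how many curves can be told apart. For a regular model, also put
$$V=(8\pi\sigma^2)^{-r/2}\int_{[0,1]^r}\sqrt{\det(D\mu^{\top}D\mu)}\;d\theta .$$
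Up to the factor $(8\pi)^{-r/2}$, this is the Fisher information volume familiar from universal coding [14]. It enters through
$$\kappa(y,y')=\frac{\int\varphi_\theta(y)\varphi_\theta(y')\,d\Pi(\theta)}{\bar f(y)\bar f(y')},\qquad \chi=\iint\kappa(y,y')^2\bar f(y)\bar f(y')\,dy\,dy'.$$
The kernel $\kappa$ is the likelihood ratio for two individuals having the same configuration rather than different ones.

**Proposition 1.** *In a regular model, $M\asymp V$, and $\chi/V\to1$ as $\sigma\to0$.*

We say that a factor $X$ has *strength* $\tau\in(0,1]$ if $E[X\mid\mathbf Z]=\tau Z_1$. In a faithful network, every balanced cause has this form after relabelling. Indeed, independent direct causes then have disjoint ancestor sets. A cause $X$ thus acts through just one of them, say $Z_1$, and $(X,Z_1)$ is independent of the others. A direct cause has strength 1.

Let $\mathbf A$ consist of $k<d$ direct causes other than $Z_1$. A *test of order $k$* is any decision based on the $n$ observations of $(X,\mathbf A,\mathbf Y)$. Screening is the case $k=0$. Write $P_1$ for the law of these data. Write $P_0$ for their law when $X$ is replaced by an independent balanced factor. The test has level $\alpha$ if it rejects with $P_0$-probability at most $\alpha$. Its power is its $P_1$-probability of rejecting.

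## 4. The Limits of Variable Screening

Individuals with nearly equal curves are more likely to share a configuration, and hence to agree on every cause. Algorithm 1 uses this fact through a kernel two-sample statistic [15]. Put $R(y)=\min_\theta|y-\mu(\theta)|/\sigma$.

**Algorithm 1** Screening by pairs of curves

**Require:** data $(x_i,\mathbf y_i)_{i\le n}$, level $\alpha$, cutoff $R_0$.

1. For $i\ne j$, set $\kappa_{ij}=\kappa(\mathbf y_i,\mathbf y_j)$ if $R(\mathbf y_i),R(\mathbf y_j)\le R_0$. Set all other $\kappa_{ij}$ to zero.
2. Compute $U=\sum_{i<j}x_ix_j\kappa_{ij}$, $v=\sum_{i<j}\kappa_{ij}^2$ and $s=\max_i\sum_j\kappa_{ij}$.
3. Reject independence if $U>\sqrt{2Lv}+Ls$.

The following is our main result. All proofs are in Appendix A.

**Theorem 1.** *Fix a regular pair $(\mu,\Pi)$ and $\gamma,\epsilon\in(0,1)$. Let $d,\sigma,\tau,\alpha$ vary so that $L\to\infty$, $L/V\to0$ and $V\le N^{1-\gamma}$. Put*
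$$n^*=\frac{2N}{\tau^2}\sqrt{\frac LV}.$$
*For screening a factor of strength $\tau$, the following assertions hold.*

1. *With $\lceil(1+\epsilon)n^*\rceil$ individuals and a sufficiently large fixed $R_0$, Algorithm 1 has level $\alpha$ and power tending to 1.*
2. *With at most $(1-\epsilon)n^*$ individuals, every test of level $\alpha$ has power tending to 0.*

The threshold does not depend on $\Pi$, and it depends on the curve family only through $V$. Within this regime, it also determines the smallest usable significance level, namely $\log(1/\alpha)\sim n^2\tau^4V/(4N^2)$.

**Example 1.** *Suppose that $X$ reaches $Z_1$ along a chain of $m-1$ edges between balanced factors, each with correlation $\rho$. Then $\tau=\rho^{m-1}$. Each further edge multiplies the threshold by $\rho^{-2}$. Thus no choice of screening statistic removes the distance effect.*

We next compare this threshold with the test of [1]. Call a screening test a *contrast test* if it accepts exactly when $\sum_ix_i(1,\mathbf y_i)$ lies in a convex subset of $\mathbb R^{q+1}$. The subset may depend on all the observed curves.

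The Gaussian likelihood ratio test in Equation (4) of [1] is a contrast test, for any fitted family and any critical value. To see this, fix the two group means and a common error covariance. The log-likelihood is then an affine function of $\sum_ix_i(1,\mathbf y_i)$, so its supremum over these parameters is convex. The null likelihood does not involve the $x_i$.

**Theorem 2.** *In a regular model with $d\ge d_0$ and $\alpha\le\alpha_0$, a contrast test of level $\alpha$ with power at least $1/2$ against strength $\tau$ requires*
$$n\ge cNL/\tau^2 .$$
*The constants do not depend on $\sigma$.*

In the regime of Theorem 1, comparing fitted curves therefore loses a factor of at least order $\sqrt{LV}$.

## 5. Conditional Tests and Unrestricted Search

The next result gives the order of the sample size at all levels $\alpha\le1/20$ and all orders $k<d$.

**Theorem 3.** *Let $\alpha\le1/20$ and $0\le k<d$, and let $X$ have strength $\tau$. Put*
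$$n_k=\frac N{\tau^2}\left(\sqrt{\frac L{M_k}}+\frac L{M_k}\right).$$

1. *In every random-table model, a test of order $k$ with level $\alpha$ and power at least $1/2$ requires $n\ge cn_k$, where $c$ is absolute.*
2. *In a regular model with $\sigma\le\sigma_0$ and $d\ge d_0$, some test of order $k$ has level $\alpha$ and power at least $0.9$ whenever $n\ge Cn_k$.*

An algorithm might try to recover a missed cause by combining many tests. An *adaptive procedure of order $k$ with budget $\beta$* makes a sequence of tests, choosing each from the earlier accept/reject answers. Test $t$ uses only $\mathbf Y$, a designated factor $X^{(t)}$ and at most $k$ other factors. It must reject with probability at most $\alpha_t$ for every $S$ not containing $X^{(t)}$. Along every run, $\sum_t\alpha_t\le\beta\le1$.

**Theorem 4.** *In any random-table model, let the factors be independent and balanced, and let $S$ be a uniformly random set of size $d$. Suppose that $p\ge16$ and $k<d\le p^{1/8}$. If*
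$$n\le\frac N4\sqrt{\frac{(k+1)\log p}{2^k\max(M,\log p)}},$$
*then an adaptive procedure of order $k$ with budget $\beta$ obtains any rejection with probability at most $\beta+4p^{-1/4}$.*

This bound is tight up to a constant under the conditions of Theorem 3(2), when $\beta$ is fixed and $\log p\le M\le N/2^k$. Run that test for every factor and every conditioning set of size $k$, at level $\beta/(20p^{k+1})$. Each given direct cause is then detected with probability at least $0.9$.

To find the cost without a restriction on order, we adapt the collision search of [12] to noisy curves.

**Algorithm 2** Search for the direct causes

**Require:** the data, $d$, constants $\zeta$ and $B$.

1. Put $\lambda=\binom n2/N$. Call a pair of individuals *close* if $|\mathbf y_i-\mathbf y_j|\le B\sigma$.
2. For each set $T$ of $d$ factors, group the individuals by their values on $T$. Pair the first two members of every group of size at least two.
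3. Return a set $T$ with at least $(1-2\zeta)\lambda$ close pairs and at most $\zeta\lambda$ other pairs.

**Theorem 5.** *Put $n^\circ=\sqrt{Nd\log p/\log M_0}$.*

1. *In any random-table model with independent balanced factors, uniformly random $S$, $p\ge256$ and $d\le\sqrt p$, identifying $S$ with probability at least $1/2$ requires $n\ge cn^\circ$, where $c$ is absolute.*
2. *Consider a regular model in which $|E[X\mid\mathbf Z]|\le1-\eta$ for every factor $X\notin S$, where $\eta>0$. If $\sigma\le\sigma_0$, $d\ge d_0$ and $d\log p\le N^{1/4}$, then Algorithm 2, with suitable $\zeta$ and $B$, identifies $S$ with probability at least $0.9$ from $\lceil Cn^\circ\rceil$ individuals. The constants may also depend on $\eta$.*

## 6. Comparison of Sample Sizes

Take a regular family, $p=N$ independent balanced factors, $\sigma^{-r}=\sqrt N$ and screening level $\alpha=1/p$, and let $d\to\infty$. Table 1 follows from the theorems above. Its first three rows concern the detection of one direct cause, and its last row concerns the identification of all of them.

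**Table 1.** Sample sizes when $V\asymp\sqrt N$.

| Method | Number of individuals |
|---|---|
| Likelihood ratio test of [1] | at least $cN\log N$ |
| Best screening test | $\asymp N^{3/4}\sqrt{\log N}$ |
| Best procedure of order $k$ with budget $1/4$, for $2^k\le c\sqrt N$ | $\asymp N^{3/4}\sqrt{(k+1)2^{-k}\log N}$ |
| Best method | $\asymp\sqrt{N\log N}$ |

The graph here is a poly-forest. Even so, Theorem 4 shows that such procedures need order at least $(1/2-o(1))d$ to reach the last row. This is consistent with [11], where optimality refers to the worst case over a different class.

## 7. Discussion and Conclusions

In the regular random-table model, the screening step of [1] can be improved by a polynomial factor, and Theorem 1 gives the exact limit of that improvement in its regime. The distance effect persists under every screening statistic, which supports the use of local search for indirect causes. The screen for direct causes can itself be far from optimal.

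The model allows arbitrary interactions among the direct causes, and additive mechanisms may be much easier. Our tests use the known noise level, curve family and law of the tested factor, and Algorithm 1 also uses $\Pi$. The upper bounds require large $d$, so they do not address the simulations of [1], where $d\le2$. Theorem 4 restricts procedures built from tests and is not a hardness result for all efficient algorithms. Sharp constants outside the regime of Theorem 1, and dependent direct causes, remain open.

## Appendix A

### Appendix A.1. Auxiliary Results

**Proof of Proposition 1.** Fix $y$ and a minimizer $\hat\theta$ of $|y-\mu(\theta)|$. The parameters within $\sigma/(1+R(y))$ of $\hat\theta$ have $\Pi$-measure at least $c\sigma^r(1+R(y))^{-r}$. They satisfy $\varphi_\theta(y)\ge c\varphi^*(y)$. Since also $R(\mathbf Y)\le|\varepsilon|$, for every $j\ge0$ we obtain
$$\frac{\varphi^*}{\bar f}\le C\sigma^{-r}(1+R)^r,\qquad\int(1+R)^j\varphi^*\le C_j\sigma^{-r}.\tag{A1}$$

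Put $K(\theta,\theta')=\int\varphi_\theta\varphi_{\theta'}/\bar f$. This kernel has $\Pi$-mean 1 in each argument, and Fubini's theorem gives $\chi=\iint K^2\,d\Pi\,d\Pi$. We have $\varphi_\theta\varphi_{\theta'}/\varphi^*\le\min(\varphi_\theta,\varphi_{\theta'})$, and the integral of this minimum is at most $\exp(-a^2|\theta-\theta'|^2/(8\sigma^2))$. By (A1) and Cauchy–Schwarz,
$$K(\theta,\theta')\le C\sigma^{-r}e^{-c|\theta-\theta'|^2/\sigma^2}.\tag{A2}$$

Fix an interior $\theta$, and put $Q=D\mu(\theta)$ and $y=\mu(\theta)+\sigma\varepsilon$. For $u\in\mathbb R^r$, dominated convergence gives
$$\frac{\sigma^r\varphi_{\theta+\sigma u}(y)}{\bar f(y)}\longrightarrow\frac{e^{-|\varepsilon-Qu|^2/2}}{\omega(\theta)\int e^{-|\varepsilon-Qu'|^2/2}\,du'}.$$
Taking the expectation over $\varepsilon$, with domination from (A1), yields
$$\sigma^rK(\theta,\theta+\sigma u)\longrightarrow\frac{\sqrt{\det Q^\top Q}}{\omega(\theta)}(4\pi)^{-r/2}e^{-|Qu|^2/4}.$$
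Square and integrate against $\omega(\theta)\omega(\theta+\sigma u)\,du\,d\theta$, with domination from (A2). This gives $\chi/V\to1$. Finally, $\kappa(y,y')\le\varphi^*(y)/\bar f(y)$ implies $\chi\le M$. Together with $M\ge1$ and (A1), this proves $M\asymp V$. □

The lower bounds use paired random signs, as in [5,6]. Let $u$ range over the $N/2$ values of $(Z_2,\dots,Z_d)$. Draw independent $\vartheta_{u,+},\vartheta_{u,-}\sim\Pi$ and fair signs $\xi_u$. Setting $\Theta_{(z_1,u)}=\vartheta_{u,z_1\xi_u}$ produces a table with the required law.

Put $O=(\mathbf A,\mathbf Y)$. Let $f_{u,\pm}$ be its density when $\mathbf A$ takes the value prescribed by $u$ and the parameter is $\vartheta_{u,\pm}$. Define
$$f=\frac1N\sum_{u,\pm}f_{u,\pm},\qquad h_u=\frac{f_{u,+}-f_{u,-}}{Nf},\qquad w=\frac{\max_{u,\pm} f_{u,\pm}}{Nf},\qquad G=\int hh^\top f.$$
Given $(\vartheta,\xi)$, the observation $O$ has density $f$, which does not depend on $\xi$. The conditional mean of $X$ given $O$ is $g(O)=\tau\langle\xi,h(O)\rangle$.

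**Lemma A1.** *We have $\sum_u|h_u|\le1$, $|h|^2\le w$, $\|G\|\le2/N$ and $\operatorname{tr}G\le M_k/N$. If $n\tau^2\le N/4$, then $\Lambda=dP_1/dP_0$ satisfies*
$$E_0\Lambda^2\le\exp(2n^2\tau^4M_k/N^2).$$

**Proof.** The first claim is immediate, and the second follows from $|h_u|\le w$. The third follows from $\langle x,h\rangle^2\le\sum_ux_u^2|h_u|$ and $\int|h_u|f\le2/N$. For the fourth, $\int\max f_{u,\pm}$ is at most both $N$ and $2^kM$.

By Jensen's inequality, it suffices to bound the second moment given $\vartheta$. With an independent copy $\xi'$ of $\xi$, this moment equals
$$E(1+\tau^2\xi^\top G\xi')^n\le Ee^{n\tau^2\xi^\top G\xi'}\le\det(I-n^2\tau^4G^2)^{-1/2}.$$
The last step replaces each sign vector by a Gaussian vector, using $\cosh x\le e^{x^2/2}$. The eigenvalues of $n^2\tau^4G^2$ are at most $1/4$, so the last expression is at most $\exp(n^2\tau^4\operatorname{tr}G^2)$. Finally, $\operatorname{tr}G^2\le2M_k/N^2$. □

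For the upper bounds, let $\psi(O)$ be a bounded map into a Hilbert space. For $\nu$ individuals, put $U=\sum_{i<j}x_ix_j\langle\psi_i,\psi_j\rangle$. Define
$$\Psi_z=E[\psi\mid\mathbf Z=z,\Theta],\quad\Delta=\frac\tau N\sum_zz_1\Psi_z,\quad D=|\Delta|^2,\quad F=E[\langle\psi_1,\psi_2\rangle^2\mid\Theta].$$
The mean $E\Psi_z$ does not depend on $z_1$. Hence $\Delta$ is the sum of the independent centered vectors $\Delta_z=\tau z_1(\Psi_z-E\Psi_z)/N$.

**Lemma A2.** *We have $E[U\mid\Theta]=\binom\nu2D$, and*
$$\operatorname{Var}(U\mid\Theta)\le\nu^2F+\nu^3\sqrt F\,D,\qquad\operatorname{Var}D\le\big(2\|\operatorname{Cov}\Delta\|+\sup|\Delta_z|^2\big)ED.$$

**Proof.** Given $\Theta$, we have $E[X\psi]=\Delta$, which gives the mean. Each pair contributes at most $F$ to the variance. Two pairs sharing one individual contribute at most $E[\langle\psi,\Delta\rangle^2\mid\Theta]$. This is at most $\sqrt F D$, because $\sqrt F$ is the Frobenius norm of $E[\psi\psi^\top\mid\Theta]$. Expanding $D$ gives $\operatorname{Var}D\le2\|\operatorname{Cov}\Delta\|_F^2+\sum_zE|\Delta_z|^4$, and $\operatorname{tr}\operatorname{Cov}\Delta=ED$. □

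### Appendix A.2. Proofs of the Theorems

**Proof of Theorem 1.** Tests may ignore individuals, so take $n=\lceil(1+\epsilon)n^*\rceil$ or $n=\lfloor(1-\epsilon)n^*\rfloor$. Put $J=n^2\tau^4V/(4N^2)$. Then
$$J/L\to(1\pm\epsilon)^2,\qquad J\to\infty,\qquad n\tau^2/N=2\sqrt{J/V}\to0.$$

**Step 1. Algorithm 1 has the stated level.** Condition on the curves under $P_0$. Since $\kappa_{ij}\ge0$, replacing the signs by standard Gaussians cannot decrease any moment of $U$. The matrix $(\kappa_{ij})$ has trace zero, squared Frobenius norm $2v$ and operator norm at most $s$. Diagonalizing it gives
$$\log Ee^{tU}\le\frac{t^2v}{2(1-ts)}\qquad(0<t<1/s).$$
The sub-gamma tail inequality [17, Section 2.4] then gives $P_0(U>\sqrt{2Lv}+Ls)\le e^{-L}$.

**Step 2. For fixed $\delta\in(0,1)$ and large fixed $R_0$, its power at level $e^{-(1-\delta)J}$ tends to 1.** Let $\mathcal B=\{R\le R_0\}$. Let $\psi(y)\in L^2(\Pi)$ be the function $\theta\mapsto1_{\mathcal B}(y)\varphi_\theta(y)/\bar f(y)$. For $i\ne j$, we have $\kappa_{ij}=\langle\psi_i,\psi_j\rangle\le CV$. Constants in this step may depend on $R_0$, except in the next display.

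Let $\chi_{\mathcal B}$ be the integral defining $\chi$, restricted to $\mathcal B^2$. From $\kappa\le\varphi^*/\bar f$ and (A1),
$$\chi-\chi_{\mathcal B}\le CV\,E\big[(1+|\varepsilon|)^r1\{|\varepsilon|>R_0\}\big].$$
Choose $R_0$ so that eventually $\chi_{\mathcal B}\ge(1-\delta/4)V$.

At each $y\in\mathcal B$, the ratio $f/\bar f$ is an average of $N$ independent variables in $[0,CV]$ with mean 1. It exceeds $1+1/\log N$ with probability at most $\exp(-cN^\gamma/\log^2N)$. On the bounded set $\mathcal B$ we have $\bar f\ge c\sigma^{r-q}$, and both densities are $C\sigma^{-q-1}$-Lipschitz. A net of mesh $\sigma^{r+1}/\log N$ has size polynomial in $N$. Hence, with probability tending to 1,
$$f\le(1+o(1))\bar f\quad\text{throughout }\mathcal B.$$

Fix a table with this property. Then $F\le(1+o(1))V$ and $E[\kappa_{12}\mid\mathbf y_1]\le2$. Consequently $\operatorname{Var}v\le C(n^2V^3+n^3V^2)=o(n^4V^2)$, so $v\le(1+o_P(1))n^2V/2$. A Chernoff bound for each row gives $s\le C(n+V\log n)$ with probability tending to 1. Since $n\ge2N\sqrt{J/V}$, this implies
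$$\frac{Js}{n\sqrt{JV}}\le C\sqrt{\frac JV}+C\frac{V\log N}N\to0.$$
The critical value is therefore at most $(\sqrt{1-\delta}+o_P(1))\,n\sqrt{JV}$.

Next, $0\le\Psi_z\le K(\Theta_z,\cdot)$ and $E|\Psi_z|^2=\chi_{\mathcal B}$. The kernel $K$ has unit marginals and is at most $CV$. Thus $|E\Psi_z|\le1$, $\|\operatorname{Cov}\Delta\|\le\tau^2/N$ and $|\Delta_z|^2\le C\tau^2V/N^2$. Lemma A2 gives $D=(1+o_P(1))\tau^2\chi_{\mathcal B}/N$. It follows that $\sqrt F/(nD)=O_P(J^{-1/2})$. A second use of Lemma A2 gives
$$U=(1+o_P(1))\frac{n^2\tau^2\chi_{\mathcal B}}{2N}\ge(1-\delta/4-o_P(1))\,n\sqrt{JV}.$$
Since $1-\delta/4>\sqrt{1-\delta}$, Step 2 follows. Taking $\delta$ small proves assertion 1.

**Step 3. We have $E\operatorname{tr}G^2\le(1+o(1))V/N^2$.** Put $\rho=\varphi^*/(N\bar f)$, so that $\rho\le C(V/N)(1+R)^r$. For each $y$, the Chernoff bound gives
$$P\big(f(y)<(1-\delta)\bar f(y)\big)\le e^{-\delta^2/(2\rho(y))}.\tag{A3}$$
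Write $G=G'+G''$, where $G''$ is the integral over $\{f<(1-\delta)\bar f\}$. Since $|h|^2f\le\varphi^*/N$, (A1) and (A3) give $E\operatorname{tr}G''=o(V/N)$. As $\|G''\|\le2/N$, we get $E\|G''\|_F^2=o(V/N^2)$.

In the positive semidefinite order, $G'\preceq\bar G/(1-\delta)$, where
$$N^2\bar G_{uu'}=\sum_{e,e'\in\{\pm\}}ee'\,K(\vartheta_{u,e},\vartheta_{u',e'}).$$
For $u\ne u'$, the four variables $K-1$ in this sum are centered and uncorrelated. The sum therefore has second moment $4(\chi-1)$. For $u=u'$, it is at most $CV$. Hence $E\|\bar G\|_F^2\le\chi/N^2+CV^2/N^3$. Letting $\delta\downarrow0$ proves Step 3.

**Step 4. We have $\mathrm{KL}(P_1\|P_0)\le(1+o(1))J$.** The second-moment bound loses a constant factor here. We use instead a discrete analogue of the argument behind the van Trees inequality [16].

Fix $\delta\le1/6$ and an integer $j\ge3/\gamma$. Where $f\ge\bar f/2$, we have $w\le2\rho$. Using $f\le\varphi^*$, (A1) and (A3),
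$$Ew(\mathbf Y)^j\le\int\big[(2\rho)^j+e^{-1/(8\rho)}\big]\varphi^*\le C_jV(V/N)^j=O(N^{-2}).$$
Khintchine's inequality gives $Eg^{2j}\le C_j\tau^{2j}Ew^j$. Let $\mathcal E=\{|g(\mathbf Y)|>\delta\text{ or }\tau w(\mathbf Y)>\delta\}$. Since $n\tau^2\le N$ eventually,
$$nEg^{2j}\to0,\qquad nP(\mathcal E)\to0.\tag{A4}$$

Fix $i<n$, and let $\mathcal D$ consist of $\vartheta$ and the data of the first $i$ individuals. Define vectors by
$$\hat\xi=E[\xi\mid\mathcal D],\qquad t_u=E[\xi_u\mid\mathcal D,\xi_{-u}],$$
$$\ell_u=\tau\sum_{l\le i}\big(x_l-g(\mathbf y_l)\big)h_u(\mathbf y_l),\qquad e_u=\xi_u\tau^2\sum_{l\le i}h_u(\mathbf y_l)^2.$$
Put $T_i=i\tau^2E\operatorname{tr}G$ and $T=n\tau^2M/N$. Then $T_i\le T$ and $T\to\infty$. We show that $t$ is close to $\ell$, uniformly in $i$.

Given $(\vartheta,\xi)$, the vector $\ell$ is centered with covariance at most $i\tau^2G$. Thus $E|\ell|^2\le T_i$. The variable $\ell_u+e_u$ is a function of $(\mathcal D,\xi_{-u})$, so
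$$E\langle t,\ell+e\rangle=E\langle\xi,\ell+e\rangle=T_i.$$
Using $G_{uu}\le2/N$, we also have
$$E|e|^2\le\sum_uE\big[i^2\tau^4G_{uu}^2+i\tau^4h_u^4\big]\le(2n\tau^2/N+\delta^2)T+nP(\mathcal E).$$

To bound $t_u$, fix $(\vartheta,\xi_{-u})$. Let $p_\pm$ be the densities of the first $i$ observations when $\xi_u=\pm1$. The conditional mean of $t_u^2$ is
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2.$$
This squared Hellinger distance is at most $i$ times its value for one individual. For two signs with means $x\pm y$, the squared distance is at most $2|y|$. It is also at most $y^2/(1-|x|-|y|)$ when the denominator is positive. Here $y=\tau h_u$ and $x=g-\xi_uy$, so $|x|+|y|\le3\delta$ outside $\mathcal E$. Summing over $u$ gives
$$E|t|^2\le T_i/(1-3\delta)+2nP(\mathcal E).$$
Combining these estimates, eventually
$$E|t-\ell|^2=E|t|^2-2E\langle t,\ell+e\rangle+2E\langle t,e\rangle+E|\ell|^2\le C\delta T.$$

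Now $\hat\xi=E[t\mid\mathcal D]$. Jensen's inequality, the triangle inequality and $\|G\|\le2/N$ give
$$(E\hat\xi^\top G\hat\xi)^{1/2}\le(i\tau^2E\operatorname{tr}G^2)^{1/2}+(C\delta T/N)^{1/2}.$$
By Step 3 and $M\asymp V$,
$$E\hat\xi^\top G\hat\xi\le\frac{\tau^2V}{N^2}\big((1+o(1))i+C\sqrt\delta\,n\big).\tag{A5}$$

Given $\mathcal D$, the next curve has density $f$ under both laws. Under $P_1$, the next sign then has conditional mean $m_i=\tau\langle\hat\xi,h(\mathbf y_{i+1})\rangle$. Thus $Em_i^2=\tau^2E\hat\xi^\top G\hat\xi$, and $Em_i^{2j}\le Eg^{2j}$ by Jensen's inequality.

A sign with mean $m$ has divergence at most $\min(1,m^2/2+m^4/2)$ from a fair sign. This is at most $(1+\delta)m^2/2+(m/\delta)^{2j}$. Revealing $\vartheta$ cannot decrease divergence, so the chain rule, (A4) and (A5) give
$$\mathrm{KL}(P_1\|P_0)\le\sum_{i<n}E\Big[\frac{1+\delta}2m_i^2+(m_i/\delta)^{2j}\Big]\le(1+C\sqrt\delta+o(1))J.$$
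Letting $\delta\downarrow0$ proves Step 4.

**Step 5. Assertion 2.** Let $\mathcal R$ be the rejection event of any test of level $\alpha$. Let $\mathcal R'$ be that of the test in Step 2. Put $W=\max\big(L1_{\mathcal R},(1-\delta)J1_{\mathcal R'}\big)$, so that $E_0e^W\le3$. The variational inequality $\mathrm{KL}\ge E_1W-\log E_0e^W$ yields
$$(1+o(1))J\ge(1-\delta)J\,P_1(\mathcal R')+(L-J)P_1(\mathcal R)-\log3.$$
Here $P_1(\mathcal R')\to1$ and $J/L\to(1-\epsilon)^2<1$. Since $\delta$ is arbitrary, $P_1(\mathcal R)\to0$. □

**Proof of Theorem 2.** Let $\Sigma=\operatorname{Cov}\mu(\Theta_z)+\sigma^2I$ and $e_i=(1,\Sigma^{-1/2}(\mathbf y_i-E\mathbf Y))$. The test accepts when $T=\sum_ix_ie_i$ lies in a convex set $\mathcal K$.

We have $Ee_ie_i^\top=I$. Also $E|e_i|^4\le C$ uniformly in $\sigma$, because the centered mean curve is bounded and lies in the range of its covariance. Choose a constant $B$ such that
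$$H=n^{-1}\sum_ie_ie_i^\top1\{|e_i|\le B\}$$
has mean at least $3I/4$. Curves with different configurations are independent. Hence the entries of $H$ have variance at most $B^4(1/n+1/N)$, and $E_1|T|^2\le(q+1)n+qn^2\tau^2/N$.

For $n\ge n_0$ and $d\ge d_0$, each of the following events has $P_1$-probability at least $0.9$:

- $H\succeq I/2$;
- $|T|^2\le10(q+1)n(1+n\tau^2/N)$;
- the $P_0$-probability of rejection given the curves is at most $10\alpha$.

Since the power is at least $1/2$, some outcome satisfies all three and has $T\notin\mathcal K$. Fix it, and put $g_i=n^{-1}e_i^\top H^{-1}T\,1\{|e_i|\le B\}$. Then
$$\sum_ig_ie_i=T,\qquad\sum_ig_i^2\le20(q+1)(1+n\tau^2/N).$$
Moreover, $|g_i|\le C\sqrt{1/n+1/N}\le1/2$ for large $n_0$ and $d_0$.

Take $v\ne0$ with $\langle v,x\rangle\le\langle v,T\rangle$ for all $x\in\mathcal K$. Let $x_i'$ be independent signs with means $g_i$, and put $W=\sum_i(x_i'-g_i)\langle v,e_i\rangle$. This variable is centered, and it is nondegenerate because $H$ is invertible. Since $|g_i|\le1/2$, we have $EW^4\le3(EW^2)^2$. The Cauchy–Schwarz and Hölder inequalities give
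$$P(W>0)\ge\frac{(E|W|)^2}{4EW^2}\ge\frac1{12}.$$
The test rejects the signs $x'$ whenever $W>0$. Comparing them with fair signs by Cauchy–Schwarz gives $1/144\le10\alpha\prod_i(1+g_i^2)$. Therefore
$$L-\log1440\le20(q+1)(1+n\tau^2/N),$$
which proves the claim for small $\alpha_0$. If $n<n_0$, the power is at most $2^{n_0}\alpha<1/2$. □

**Proof of Theorem 3.** *Assertion 1.* If $n\tau^2\le N/4$, Lemma A1 and Cauchy–Schwarz give $1/4\le\alpha\exp(2n^2\tau^4M_k/N^2)$. Thus, in all cases, $n\tau^2\ge cN\min(1,\sqrt{L/M_k})$. This suffices when $L\le M_k$.

For the other range, the event $\xi^\top G\xi\le4M_k/N$ has probability at least $3/4$. Given $(\vartheta,\xi)$, the likelihood ratio has second moment $(1+\tau^2\xi^\top G\xi)^n$. Cauchy–Schwarz on that event gives $1/16\le\alpha\exp(4n\tau^2M_k/N)$. Hence $n\tau^2\ge cNL/M_k$.

*Assertion 2.* Let $\hat\theta(\mathbf Y)$ be a least-squares fit to one individual's curve. Its error is at most $2\sigma|\varepsilon|/a$. Divide $[0,1]^r$ into $t^r$ equal cubes. For one cube, let $P(\theta)$ be the probability that the fit lands in it when the parameter is $\theta$.

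Suppose $t\sigma\le c_1$, with $c_1$ small. The error bound gives $EP(\Theta_z)\le Ct^{-r}$. It also gives $P(\theta)\ge1/2$ on the concentric cube of half the side. Hence $\operatorname{Var}P(\Theta_z)\ge ct^{-r}$ once $t$ is at least a fixed integer $t_0$. Take
$$t=\big\lfloor\min\{c_1/\sigma,\ t_0(N/2^k)^{1/r}\}\big\rfloor,$$
which is at least $t_0$ for small $\sigma_0$. A *bin* is a cube together with a value of $\mathbf A$. There are $b=2^kt^r\asymp M_k$ bins, and $b\le CN$.

Consider $s\ge s_0$ bins and a batch of $\nu=\lceil C_1N/(\tau^2\sqrt s)\rceil$ individuals. Let $\psi\in\mathbb R^s$ indicate the individual's bin, with $\psi=0$ outside these bins. Let $v$ count the pairs that share one of them. Say that this *block fires* if $U>4\sqrt v$. Under $P_0$, given all the $O_i$, this has probability at most $1/16$.

Under $P_1$, the bounds on $P(\theta)$ and the inequality $\Psi_z\Psi_z^\top\preceq\operatorname{diag}\Psi_z$ give
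$$ED\ge\frac{cs\tau^2}{Nb},\qquad\|\operatorname{Cov}\Delta\|+\sup|\Delta_z|^2\le\frac{C\tau^2}{Nb},\qquad EF\le\frac{Cs}{b^2}.$$
For large $s_0$, Lemma A2 and Markov's inequality imply $\sqrt F/(\nu D)\le C/C_1$ with probability at least $0.98$. On that event, use Lemma A2 again, together with $E[v\mid\Theta]=\binom\nu2F$. For large $C_1$, the block fires with overall probability at least $0.95$.

Choose $\sigma_0$ and $d_0$ so that $b\ge s_0$. Form $m=\min(\lceil2L\rceil,\lfloor b/s_0\rfloor)$ disjoint groups of $s=\lfloor b/m\rfloor$ bins. Combine each group with each of $\lceil2L/m\rceil$ disjoint batches. This gives $m'\ge2L$ blocks and uses at most $Cn_k$ individuals.

Reject if at least half of the blocks fire. Under $P_0$, given the $O_i$, different blocks use disjoint signs. The level is therefore at most $2^{m'}16^{-m'/2}\le\alpha$. Under $P_1$, Markov's inequality for the number of blocks that do not fire gives power at least $0.9$. □

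**Proof of Theorem 4.** Fix any randomness used to choose tests, and follow the run in which every test accepts. This produces a list of tests that does not depend on $S$ or the data. It suffices to bound the probability that some test on the list rejects.

For $X\in S$ and $B\subseteq S\setminus\{X\}$ with $|B|=j\le k$, let $\Lambda_{X,B}$ be the likelihood ratio of Lemma A1. The hypothesis gives $n\le N/4$. Since $(k+1)2^{-k}\le(j+1)2^{-j}$, it also gives
$$E_1\Lambda_{X,B}=E_0\Lambda_{X,B}^2\le p^{(j+1)/8}.$$
There are at most $d^{j+1}$ such pairs. By Markov's inequality, all of them satisfy $\Lambda_{X,B}\le p^{(|B|+1)/2}$, except with probability at most $\sum_{j\ge0}p^{-(j+1)/4}\le2p^{-1/4}$.

Suppose that test $t$ has $X^{(t)}\in S$ and that its other factors meet $S$ in $B$, with $|B|=j$. Replacing $X^{(t)}$ in $S$ by an unused factor gives the null law of its data. Factors outside $S$ do not change the likelihood ratio. So the probability that the test rejects while $\Lambda_{X^{(t)},B}\le p^{(j+1)/2}$ is at most $\alpha_tp^{(j+1)/2}$.

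Over the choice of $S$, this case has probability at most $\binom kj(d/p)^{j+1}\le p^{-3(j+1)/4}$. The case $X^{(t)}\notin S$ contributes at most $\alpha_t$. Summing over $j$ and $t$ gives the bound $\beta(1+2p^{-1/4})+2p^{-1/4}$. □

**Proof of Theorem 5.** Call two individuals *twins* if they have the same value of $\mathbf Z$. The number of twin pairs has mean $\lambda$ and variance at most $\lambda$.

*Assertion 1.* Let $\mathcal P$ be the partition of the individuals by $\mathbf Z$. The factor data are independent of $S$, and the curves depend on both only through $\mathcal P$. Hence $I(S;\text{data})\le I(\mathcal P;\text{curves})$. Encoding $\mathcal P$ by its twin indicators bounds its entropy by $\lambda\log(eN)$.

For a second bound, compare the law of the curves given $\mathcal P$ with $\bar f^{\otimes n}$. By the chain rule, a block of size $s$ contributes divergence at most $(s-1)I(\theta;Y)$, where $\theta\sim\Pi$ and $Y\sim\varphi_\theta$. Comparison with the density $\varphi^*/M$ gives $I(\theta;Y)\le\log M$. Since $s-1\le\binom s2$, we conclude that
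$$I(S;\text{data})\le\lambda\log\min(eN,M)\le C\lambda\log M_0.$$
Fano's inequality requires this to be at least $\frac12\log\binom pd-\log2\ge\frac d8\log p$.

*Assertion 2.* Take $\zeta=\eta/20$. Choose $B$ so that a twin pair fails to be close with probability at most $\zeta/100$. The sample size makes $\lambda$ a large multiple of $d\log p/\log M_0$, and this quantity is at least $\log p$. For large $C$ and then large $d_0$, the following hold together with probability at least $0.95$:

- No three individuals share a configuration, because $n^3/N^2$ is small.
- The number of twin pairs lies between $(1-\zeta)\lambda$ and $(1+\zeta)\lambda$.
- At most $\zeta\lambda$ twin pairs are not close.
- Every factor outside $S$ takes different values on more than $4\zeta\lambda$ twin pairs.

For the last item, condition on the configurations. A given factor differs on the disjoint twin pairs independently, each time with probability at least $\eta/2$. A Chernoff bound and a union bound over the factors apply.

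On these events, $S$ passes the criterion. Suppose that $T\ne S$ also passes. It contains a factor outside $S$, so fewer than $(1-3\zeta)\lambda$ of its pairs are twins. Thus it has $m>\zeta\lambda$ pairs that are not twins, and at least half of them are close.

Condition on all the factor data. Each of these $m$ pairs shares a configuration with at most two others. Any half of them therefore contains at least $m/6$ pairs whose configurations are all distinct. Those pairs are close independently. By regularity, each is close with probability at most $\rho=C'\sigma^r$, for a constant $C'$.

For small $\sigma_0$, we have $\rho\le2^{-12}$ and $\log(1/\rho)\ge\frac12\log M$. The probability that at least half of the $m$ pairs are close is then at most
$$2^m\rho^{m/6}\le\rho^{\zeta\lambda/12}.$$
A union bound over at most $p^d$ sets $T$ makes the total at most $0.05$. □

## References

1. Zhao, R.; Yang, X.; He, Y. Learning causes of functional dynamic targets: Screening and local methods. *Entropy* **2024**, *26*, 541.
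2. Ma, C.X.; Casella, G.; Wu, R. Functional mapping of quantitative trait loci underlying the character process: A theoretical framework. *Genetics* **2002**, *161*, 1751–1762.
3. Reimherr, M.; Nicolae, D. A functional data analysis approach for genetic association studies. *Ann. Appl. Stat.* **2014**, *8*, 406–429.
4. Fan, J.; Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* **2008**, *70*, 849–911.
5. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*; Springer: New York, NY, USA, 2003.
6. Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* **2008**, *54*, 4750–4755.
7. Diakonikolas, I.; Gouleakis, T.; Peebles, J.; Price, E. Sample-optimal identity testing with high probability. In Proceedings of ICALP, 2018.
8. Gupta, S.; Price, E. Sharp constants in uniformity testing via the Huber statistic. In Proceedings of COLT, 2022.
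9. Canonne, C.L.; Diakonikolas, I.; Kane, D.M.; Stewart, A. Testing conditional independence of discrete distributions. In Proceedings of STOC, 2018.
10. Neykov, M.; Balakrishnan, S.; Wasserman, L. Minimax optimal conditional independence testing. *Ann. Stat.* **2021**, *49*, 2151–2177.
11. Gao, M.; Wang, Y.; Aragam, B. Optimal structure learning and conditional independence testing. *arXiv* **2025**, arXiv:2507.05689.
12. Beretta, L.; Harms, N.; Koch, C. Feature selection and junta testing are statistically equivalent. *arXiv* **2025**, arXiv:2505.04604.
13. Shtarkov, Y.M. Universal sequential coding of single messages. *Probl. Inf. Transm.* **1987**, *23*, 175–186.
14. Rissanen, J. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory* **1996**, *42*, 40–47.
15. Gretton, A.; Borgwardt, K.M.; Rasch, M.J.; Schölkopf, B.; Smola, A. A kernel two-sample test. *J. Mach. Learn. Res.* **2012**, *13*, 723–773.
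16. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*, 59–79.
17. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
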